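# Ball convergence of a fourth-order family from a single mean value inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, Kansal and Kanwar proved a ball convergence theorem for a three-step family of Newton-type methods in Banach spaces. It applies near a solution at which the derivative is invertible, under Lipschitz and boundedness conditions on the first derivative. We give a simpler proof, with the same radius, error bounds and uniqueness region. It applies the mean value inequality to one family of paths and sums one Neumann series; no integral and no averaged derivative occurs. As a supplement, we show that the same conditions give convergence of order at least four on the same ball.

**Mathematics Subject Classification (2010):** 65J15, 65H10.

**Keywords:** Ball convergence, Banach space, frozen derivative, Lipschitz condition, mean value inequality.

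## 1. Introduction

Throughout, $B_1$ and $B_2$ are Banach spaces, $D\subseteq B_1$ is convex, and $\mathcal L(B_1,B_2)$ is the space of bounded linear operators. Given a Fréchet-differentiable map $F:D\to B_2$, we wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Cordero, Gutiérrez, Magreñán and Torregrosa [4] proposed the iteration

$$\begin{cases} y_n=x_n-F'(x_n)^{-1}F(x_n),\\[2pt] z_n=y_n-\dfrac1\beta F'(x_n)^{-1}F(y_n),\\[6pt] x_{n+1}=z_n-F'(x_n)^{-1}\big(\alpha F(y_n)+\beta F(z_n)\big),\end{cases} \tag{1.2}$$

with $\beta\in\mathbb R\setminus\{0\}$ and $\alpha=2-\frac1\beta-\beta$. For sufficiently smooth systems they obtained order four, and order five when $\beta=1/5$. Their Taylor expansions are unavailable for a function as simple as

$$F(x)=x-\tfrac12\max\{x,0\}^2,\qquad x\in\mathbb R, \tag{1.3}$$

which has no second derivative at $x^*=0$.

Argyros, Kansal and Kanwar [2, Theorem 2.1] covered such equations. From conditions on $F'$ alone they derived a convergence radius, error bounds and a uniqueness region for (1.2). Related methods are analysed in [1, 8]. The proof in [2], the only one of this theorem known to us, uses three integral representations. It also applies the Banach perturbation lemma twice, first to $F'(x_n)$ and then to an average of $F'$ along a segment.

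We prove the whole theorem by estimating one expression, $F(x)-A(x-x^*)$, for three choices of the operator $A$. One choice gives uniqueness immediately, and the other two control a step of (1.2). The ingredients are classical in the theory of Newton's method. Our normalization is the affine invariance of Deuflhard and Heindl [5]. The use of linearization errors and of a ball invariant under one step follows Ferreira [6]. Uniqueness by a direct estimate at $x^*$ follows Wang [9]; see also [6].

Section 2 contains the theorem, its proof, a comparison with [2], and a fourth-order bound under the same hypotheses. Section 3 gives examples.

## 2. Local convergence

Fix $L_0>0$, $L>0$, $M\ge1$, $\beta\in\mathbb R\setminus\{0\}$ and $\alpha\in\mathbb R$. For $0\le t<1/L_0$ put $q=q(t)=1/(1-L_0t)$. The scalar functions of [2] are

$$g_1=\tfrac12Lqt,\qquad g_2=\Big(1+\frac{Mq}{|\beta|}\Big)g_1,\qquad g_3=g_2+Mq\big(|\alpha|g_1+|\beta|g_2\big).$$

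Each is continuous and increases strictly from $0$ to $\infty$. Define $r\in(0,1/L_0)$ by

$$g_3(r)=1. \tag{2.1}$$

Then

$$0\le g_1(t)\le g_2(t)\le g_3(t)<1\qquad(0\le t<r). \tag{2.2}$$

In particular, $r$ is the least of the roots of $g_1=1$, $g_2=1$ and $g_3=1$, which is the radius defined in [2].

We write $U(v,\rho)$ and $\bar U(v,\rho)$ for open and closed balls. Recall the *mean value inequality* [3]: if a path $\varphi:[0,1]\to B_1$ and a function $\psi:[0,1]\to\mathbb R$ are differentiable and $\|\varphi'\|\le\psi'$, then

$$\|\varphi(1)-\varphi(0)\|\le\psi(1)-\psi(0).$$

It holds because $\psi-\ell\circ\varphi$ is nondecreasing for every real-linear functional $\ell$ of norm at most one.

**Theorem 2.1** (Argyros, Kansal and Kanwar [2]). *Let $F:D\to B_2$ be Fréchet-differentiable on the convex set $D$. Let $x^*\in D$ satisfy $F(x^*)=0$ and $F'(x^*)^{-1}\in\mathcal L(B_2,B_1)$, and put $D_0=D\cap U(x^*,1/L_0)$. Assume that $\bar U(x^*,r)\subseteq D$ and that*

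$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|\qquad(x\in D), \tag{2.3}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\qquad(x,y\in D_0), \tag{2.4}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M\qquad(x\in D_0). \tag{2.5}$$

*Then for every $x_0\in U(x^*,r)$ the iterates (1.2) exist, lie in $U(x^*,r)$ and tend to $x^*$. With $t_n=\|x_n-x^*\|$, they satisfy*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad \|z_n-x^*\|\le g_2(t_n)t_n,\qquad \|x_{n+1}-x^*\|\le g_3(t_n)t_n, \tag{2.6}$$

*and each of these bounds is at most $t_n<r$. Moreover, $F$ has no zero other than $x^*$ in $D\cap U(x^*,T)$, for any $T\in[r,2/L_0]$.*

*Proof.* Replacing $F$ by $v\mapsto F'(x^*)^{-1}F(x^*+v)$ translates the domain, the zeros and the iterates by $-x^*$, and keeps the constants. So assume that $x^*=0$ and $F'(0)=I$.

For $v\in D$ and $A\in\mathcal L(B_1,B_1)$, the path $\varphi(\theta)=F(\theta v)-\theta Av$ runs from $0$ to $F(v)-Av$, and $\varphi'(\theta)=(F'(\theta v)-A)v$. Take $A=I$ and, when $v$ lies in the convex set $D_0$, also $A=F'(v)$ and $A=0$. Conditions (2.3)–(2.5) bound $\|\varphi'(\theta)\|$ by $L_0\theta\|v\|^2$, $L(1-\theta)\|v\|^2$ and $M\|v\|$, respectively. The mean value inequality gives

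$$\|F(v)-v\|\le\tfrac12L_0\|v\|^2\qquad(v\in D), \tag{2.7}$$

$$\|F(v)-F'(v)v\|\le\tfrac12L\|v\|^2,\qquad\|F(v)\|\le M\|v\|\qquad(v\in D_0). \tag{2.8}$$

By (2.7), a zero $v\ne0$ of $F$ has $\|v\|\ge2/L_0$. This is the uniqueness assertion.

Now let $x\in U(0,r)\subseteq D_0$ and $t=\|x\|$. Since $\|I-F'(x)\|\le L_0t<1$, the series $\Gamma=\sum_{k\ge0}(I-F'(x))^k$ inverts $F'(x)$, and $\|\Gamma\|\le q(t)$. By (2.8), the points $y,z,x_+$ that (1.2) produces from $x$ satisfy

$$\begin{aligned}
\|y\|&=\|\Gamma(F'(x)x-F(x))\|\le g_1(t)t,\\
\|z\|&\le\big(1+Mq/|\beta|\big)\|y\|\le g_2(t)t,\\
\|x_+\|&\le\|z\|+Mq\big(|\alpha|\|y\|+|\beta|\|z\|\big)\le g_3(t)t.
\end{aligned}$$

By (2.2), each line places its point in $U(0,r)$, so that $F$ is defined there and (2.8) applies in the next line. Thus $x\mapsto x_+$ maps $U(0,r)$ into itself without increasing norms, and (2.6) holds for all $n$. As $g_3$ is increasing, $t_{n+1}\le g_3(t_0)t_n$ with $g_3(t_0)<1$. Hence $t_n\to0$. $\square$

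**Remark 2.2.**

1. The triangle inequalities for $z$ and $x_+$ are those of [2], since they are what the definitions of $g_2$ and $g_3$ express. The savings lie elsewhere.

   - For uniqueness, [2] forms the operator $Q=\int_0^1F'(x^*+\theta(y^*-x^*))\,d\theta$ at a second zero $y^*$, estimates it, inverts it, and factors $F(y^*)-F(x^*)$ through it. Here one puts $F(v)=0$ in (2.7). This also removes the need to justify that integral, whose segment may leave $D_0$, outside which $F'$ is not assumed continuous.
   - The other two integral representations of [2] are replaced by the same calculation that gives (2.7).
   - The ordering (2.2) replaces three radii and two auxiliary functions by the single equation (2.1).

2. It is noted in [2] that (2.5) always holds with $M=2$. The proof needs only the bound $\|F(v)\|\le M\|v\|$ on $D_0$, and (2.7) gives this with $M=3/2$. So Theorem 2.1 remains true without (2.5), provided that $g_2$, $g_3$ and $r$ are formed with $M=3/2$.

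3. The proof uses no relation between $\alpha$ and $\beta$, and the bounds (2.6) are only quadratic in $t_n$. In [2] the order is then estimated numerically. For other methods, the order has been established under reduced smoothness; see for instance [7]. For (1.2), inequality (2.7) is enough to do this, as we show next. The proof of Theorem 2.1 does not depend on this supplement.

**Proposition 2.3.** *Assume the hypotheses of Theorem 2.1, and let $\alpha=2-\frac1\beta-\beta$. Then, for every $x_0\in U(x^*,r)$ and $n\ge0$,*

$$\|x_{n+1}-x^*\|\le r^{-3}\|x_n-x^*\|^4. \tag{2.9}$$

*Proof.* Keep the normalization and notation of the preceding proof. Put $R(v)=F(v)-v$, $K=I-\Gamma$ and $p=q-1=L_0qt$. The series for $\Gamma$ gives $\|K\|\le p$. By the second line of (1.2), the point $w=(1-\beta)y+\beta z$ satisfies

$$w=y-\Gamma F(y)=Ky-\Gamma R(y).$$

Since $\alpha+1/\beta=2-\beta$, the third line of (1.2) becomes

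$$x_+=w-\Gamma\big((1-\beta)F(y)+\beta F(z)\big)=Kw-\Gamma\big((1-\beta)R(y)+\beta R(z)\big).$$

From (2.6) and (2.7) we have $\|\Gamma R(y)\|\le\frac12pg_1^2t$ and $\|\Gamma R(z)\|\le\frac12pg_2^2t$. Therefore $\|x_+\|\le g_4(t)t$, where

$$g_4=p^2g_1+\tfrac12p\big((p+|1-\beta|)g_1^2+|\beta|g_2^2\big).$$

The functions $p$, $p/t$, $g_1/t$ and $g_2/t$ are positive and increasing for $t>0$, hence so is $g_4/t^3$. It remains to check that $g_4(r)\le1$.

Because $M\ge1$, at $t=r$ we have

$$(p+|1-\beta|)g_1\le(q+|\beta|)g_1\le|\beta|g_2,\qquad p|\beta|g_2\le g_3-g_2=1-g_2.$$

Together with $g_1\le g_2$, these give

$$g_4\le p|\beta|g_2(1+g_2)\le(1-g_2)(1+g_2)\le1$$

at $t=r$. $\square$

## 3. Numerical examples

In all three examples $x^*=0$ and $\alpha=2-\frac1\beta-\beta$.

**Example 3.1.** Take $F(x)=x-x^2/2$ on $D=\mathbb R$, so that $L_0=L=1$ and $M=2$. For $\beta=1$, equation (2.1) reads $r(3-r)^2=2(1-r)^3$, and

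$$0.150<r<0.151.$$

If $x_0=t\in(0,r)$, then $y_0=-t^2/(2(1-t))$, so the first bound in (2.6) is attained. The other zero of $F$ is $2=2/L_0$, so the uniqueness radius cannot be enlarged.

**Example 3.2.** As in [2, Example 3.2], let $D$ be the closed unit ball of $C[0,1]$ and

$$F(\phi)(x)=\phi(x)-5\int_0^1x\theta\,\phi(\theta)^3\,d\theta.$$

The constants $L_0=7.5$, $L=15$ and $M=2$ are admissible. For $\beta=1/2$, equation (2.1) becomes

$$(q-1)(4q^2+6q+1)=1,\qquad q=q(r).$$

Hence $1.0821<q<1.0822$ and $0.01011<r<0.01013$, in agreement with the value $0.0101189$ reported in [2].

**Example 3.3.** For the function (1.3) on $D=\mathbb R$, the hypotheses hold with $L_0=L=M=1$. Thus Theorem 2.1 and Proposition 2.3 apply for every $\beta\ne0$. Take $\beta=1/5$ and $x_0=t\in(0,r)$. Direct substitution gives $y_0=-qt^2/2<0$, $z_0=(1-5q)y_0>0$ and

$$x_1=(q-1)^2y_0+\tfrac1{10}qz_0^2=-\tfrac1{10}t^4+O(t^5)\qquad(t\to0^+).$$

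So under the hypotheses of Theorem 2.1 the exponent in (2.9) cannot be raised, even for the member of the family that has order five on smooth problems.
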